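# Federated Hyperparameter Tuning Cannot Beat Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot hyperparameter tuners for federated learning aim to match a well-tuned run of Federated Averaging (FedAvg) at roughly the communication cost of a single run. We prove that no method can guarantee this. Fix any grid of $N$ pairs of a stable client learning rate and a number of local steps $K\ge2$. Matching the best $R$-round run on $m$ clients in large dimension $d$ takes $\tilde\Theta(mNRd)$ bits, which is the cost of grid search. The lower bound holds for smooth, strongly convex losses and exact gradients. It allows arbitrary messages, unlimited local computation and up to about $d^{1/3}$ rounds, and it applies even if only 1% of the best run's decrease in training loss is required. Matching the best time-varying schedule costs exponentially many runs. Our main tool is a theorem showing that FedAvg on convex losses can execute layered programs that take the hyperparameters as input. We also show that tuning is cheap for a single local step and for least squares.

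## 1 Introduction

Communication is the scarce resource in federated learning (FL), and hyperparameter tuning multiplies its cost. FedAvg (McMahan et al. [2017]) needs a client learning rate and a number of local steps, and trying $N$ candidates takes $N$ training runs. Kan [2022] proposed FATHOM to avoid this expense. It adjusts the hyperparameters during one run, using analytical hypergradients. Its premise is that the training process is known, so a tuner should be able to do much better than trial and error. In experiments, it outperforms tuned FedAvg.

Its analysis does not compare the method with the best fixed hyperparameters for the problem at hand, and it assumes that the loss is convex in the hyperparameters. This leaves the underlying question open: how much communication is needed to do as well as tuned FedAvg?

We answer this question up to a logarithmic factor. After reviewing related work, we formalize tuning as a communication problem and show how to program FedAvg. We then state the main bounds and identify two settings that escape them. All proofs are in the Appendix.

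We make three contributions:

- We prove that grid search is communication-optimal in the worst case (Theorem 2). To our knowledge, this is the first lower bound for federated tuning that does not treat training as a black box.
- We prove that FedAvg on strongly convex clients can execute any layered program (Theorem 1). In particular, its loss can have any shape over the hyperparameter grid.
- We show that the lower bound needs both multiple local steps and non-quadratic losses (Theorem 3).

## 2 Related Work and Justifications for a Lower Bound

FedEx (Khodak et al. [2021]) shares model weights between configurations, FLoRA (Zhou et al. [2022]) aggregates local loss surfaces, and FATHOM differentiates through a round. These methods exchange different kinds of information. A black-box analysis, such as that of Jamieson and Talwalkar [2016], does not constrain them. We therefore allow arbitrary messages and count bits.

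Existing positive results use other benchmarks. Parameter-free methods compete with the best *worst-case rate* for a problem class (Carmon and Hinder [2024], Khaled and Jin [2024], Wang et al. [2026]). Chu et al. [2025] compare hypergradient descent with the best stepsize along its *own trajectory*. Our benchmark is the one used in experiments, namely the actual outcome of the best run on the given instance.

Charles and Konečný [2021] describe how the hyperparameters trade speed for accuracy on quadratics. Glasgow et al. [2022] and Patel et al. [2026] construct instances on which FedAvg is slow. Tsitsiklis and Luo [1987], Arjevani and Shamir [2015] and Vempala et al. [2020] prove communication lower bounds for optimization itself. A lower bound for tuning needs more. The instance must be easy for one configuration of FedAvg and hard for every protocol that is not told which one.

Our proof borrows several ideas. Hiding the solution of a hard problem elsewhere in the input is the cheat-sheet technique of Aaronson et al. [2016] and Anshu et al. [2016]. Lemma 2 is a version of the pointer-chasing bound of Nisan and Wigderson [1993], and Assadi et al. [2019] prove related round lower bounds for linear programming. Lemma 3 adapts the two-source argument of Chor and Goldreich [1988]. Gradient methods have been made to compute on non-convex losses (Abbe and Sandon [2020]) and to store data on convex ones (Schliserman et al. [2025]).

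## 3 Methodology

### 3.1 Problem Definition

We minimize the training loss of $m\ge2$ clients, starting from $x=0$:
$$f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
A function is $L$-smooth if its gradient is $L$-Lipschitz. We choose units in which $L=1$.

**Assumption 1.** (Regular Clients) Each $f_i$ is $1$-smooth and $\epsilon$-strongly convex, and $\|\nabla f_i(0)\|\le1$.

### 3.2 FedAvg and the Tuning of Its Hyperparameters

**Federated Averaging.** In a round with configuration $c=(\eta,K)$, each client takes $K$ gradient steps of size $\eta$ from the server's model, and the server averages the results. Gradients are exact, so epochs and batch size matter only through $K$. A *grid* is any set
$$\mathcal C\subseteq\{1/Q,2/Q,\dots,1\}\times\{2,\dots,K_{\max}\},\qquad N=|\mathcal C|,$$
where $Q$ is a positive integer. A *schedule* $s\in\mathcal C^R$ assigns a configuration to each of $R$ rounds, and $x^s$ is the resulting model. For a nonempty search space $\mathcal S\subseteq\mathcal C^R$, the best gain is
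$$\Gamma=\max_{s\in\mathcal S}\,\big[f(0)-f(x^s)\big]. \tag{2}$$
Conventional tuning takes $\mathcal S$ to be the $N$ constant schedules.

**Protocols.** In each round, the server sends a message to each client and receives a reply. Messages are self-delimiting bit strings. They may depend arbitrarily on shared random coins and on everything the sender knows. Client $i$ knows all of $f_i$, and the server starts with no data. Limits on rounds and total bits must hold on every instance satisfying Assumption 1.

**Offline and Online Tuning.** An *offline tuner* is a protocol whose server names a schedule $s\in\mathcal S$, in which case we set $\hat x=x^s$. An *online tuner* may output any model $\hat x$, whether or not FedAvg produced it. A tuner is *$\gamma$-competitive* if, on every instance satisfying Assumption 1 with $\Gamma\ge\epsilon$,
$$\Pr\big[f(0)-f(\hat x)\ge\gamma\Gamma\big]\ge2/3 .$$
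At finite precision, this model includes the tuners of Section 2, as well as methods with control variates or server momentum.

### 3.3 Our Method: Programming FedAvg

Consider four integer registers $y=(y_1,y_2,y_3,y_4)$ with $y_l\in\mathbb Z^{d_l}$. A map $U$ from this space to itself is *layered* if its $l$-th block depends only on $y_1,\dots,y_{l-1}$. A *program* gives each client $i$ a layered map $U_{i,c}$ for every $c\in\mathcal C$. Starting from $y=0$, a round with configuration $c$ performs
$$y\leftarrow y+\sum_{i=1}^m U_{i,c}(y). \tag{3}$$
Let $y^s$ be the state after schedule $s$. Client $i$ also holds a convex function $b_i$ on $\mathbb R^{d_4}$, and we write $b=\frac1m\sum_i b_i$.

**Theorem 1.** *Let $H\ge1$ and $0<\delta<1$. Suppose that $\|U_{i,c}(y)\|\le H$ for all $i,c,y$, that each $b_i$ is $H$-smooth, and that $\|\nabla b_i(0)\|\le H$. Then there are $1$-smooth, $\mu$-strongly convex losses $f_i$ in dimension $2+\sum_l d_l$, with $\|\nabla f_i(0)\|\le1$, such that:*

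1. *$f_i$ is built from client $i$'s maps and $b_i$ alone;*
2. *$f(x)\ge\omega\, b(z(x))$ for every $x$, with equality at $x=0$;*
3. *$|f(x^s)-\omega\, b(y_4^s)|\le\delta\omega$ for every $s\in\mathcal C^R$.*

*The linear map $z$ and the numbers $\omega,\mu\ge(mHQK_{\max}R/\delta)^{-O(1)}$ do not depend on the program or on the $b_i$.*

The two extra coordinates form a clock that records $\eta$ and the local step count. Averaging resets it. The registers are stored at successively smaller scales, so the terms that let one register control the next have almost no curvature. A negligible quadratic then makes them convex. The proof is in Appendix A.

**Corollary 1.1.** *Every ranking of the grid is the ranking by training loss after one round, for some smooth, strongly convex clients.*

To see this, let client 1 add the desired rank of $c$ to a scalar $y_4$, and take $b_i(y_4)=y_4$ and $\delta=1/3$.

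**Remark 1.** Assumption 2 of Kan [2022] requires convexity in $\eta$ and $K$. Barzilai et al. [2025] prove convexity in the step count for centralized gradient descent on convex losses with small steps. Under federation, Corollary 1.1 shows that even unimodality fails.

## 4 Theoretical Communication Cost

Let $\mathcal V$ be the set of distinct prefixes of lengths $1,\dots,R-1$ of schedules in $\mathcal S$, and let $V=|\mathcal V|$. For constant schedules, $V=N(R-1)$. For $\mathcal S=\mathcal C^R$, we have $V\ge N^{R-1}$. We write $T\ge1$ for the number of rounds available to the tuner.

### 4.1 Assumptions

**Assumption 2.** (Problem Size) We have $R\ge2$ and, for sufficiently large absolute constants $c_1,c_2$,
$$d\ge c_1\big(R+T^3\log(mVd)\big),\qquad \epsilon=(mdQK_{\max})^{-c_2}.$$

### 4.2 Communication Results

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every grid and every search space.*

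*(a) Exhaustive search is $0.99$-competitive. It uses $R+1$ rounds and $O\big(m(V+|\mathcal S|)\,d\log(1/\epsilon)\big)$ bits.*

*(b) Every $0.01$-competitive online tuner with $T$ rounds uses more than $mVd/400$ bits.*

*(c) For constant schedules with $N\ge2$, every $0.01$-competitive offline tuner uses more than $mVd/400$ bits, whatever its number of rounds.*

*In particular, matching the best of $N$ fixed configurations takes $\tilde\Theta(mNRd)$ bits.*

In the hard instances, minimizing $f$ directly takes more than $T$ rounds or a prohibitive number of bits. The minimizer is also hidden in one of $V$ locations, which are shared among the clients. Each round of FedAvg after the first opens one location, selected by the schedule so far. We show that no protocol can search the locations much more cheaply than by opening them one by one. The proof is in Appendix B.

FL usually measures cost in rounds of model-sized messages. If messages have at most $wd$ bits, with $w\ge1$, a round costs at most $2mwd$ bits. This gives the following.

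**Corollary 2.1.** *Suppose Assumption 2 holds with $T=V$. A $0.01$-competitive online tuner with messages of at most $wd$ bits needs at least*
$$\frac{N(R-1)}{800\,w}\ \text{ rounds for constant schedules,}\qquad \frac{N^{R-1}}{800\,w}\ \text{ rounds for }\mathcal S=\mathcal C^R .$$

**Remark 2.** The good hyperparameters need not form a narrow target. Partition a fine grid into $N$ cells, such as octaves of $\eta$ and $K$, and let the program depend only on the cell. The same proof gives $\Omega(mNRd)$ bits. Every configuration in the winning cell then removes at least 99.9% of the initial suboptimality.

**Remark 3.** The hard instances have a polynomially large condition number. This is necessary, since accelerated gradient descent solves a problem of condition number $\kappa$ in $\tilde O(\sqrt\kappa)$ rounds. Theorem 2 does not contradict the empirical success of one-shot tuners. It shows that convexity, smoothness and knowledge of the training process cannot explain that success.

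## 5 Two Settings Where Tuning Is Cheap

For simplicity, this section uses exact arithmetic. For quadratic losses
$$f_i(x)=\tfrac12(x-x_i^*)^\top A_i(x-x_i^*),\qquad 0\preceq A_i\preceq I,$$
client $i$ returns $x_i^*+(I-\eta A_i)^K(x-x_i^*)$. It can compute this for any real $K\ge1$.

**Theorem 3.** *(a) Let $f$ be convex and $1$-smooth. Let $x'$ result from $R$ rounds with $K=1$ and any learning rates in $(0,1]$. Then $T$ rounds with $K=\eta=1$ give*
$$f(0)-f(x_T)\ge(1-R/T)\,\big(f(0)-f(x')\big).$$

*(b) Let the losses be quadratic with $\|x_i^*\|\le D$, and let $Q\ge2$ and $0<\delta<1/2$. There are $O(\log Q\,\log K_{\max}\,\log^2(R/\delta))$ real pairs $(\eta,K)$ with the following property. For every constant configuration in $[1/Q,1/2]\times[1,K_{\max}]$, the $R$-round output is within $\delta D$ of a linear combination of the outputs at these pairs. Neither the pairs nor the coefficients depend on the instance.*

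In (b), the gradients at $0$ and at these outputs determine $f-f(0)$ on their span, so the server can also compare all candidates. The proof is in Appendix C. Table 1 collects our results.

**Table 1:** Communication needed to match tuned FedAvg, in FedAvg rounds and up to logarithmic factors.

| Losses | Search space | Cost |
|---|---|---|
| Convex | All schedules with $K=1$ | At most $R$ |
| Least squares | All constant schedules with $\eta\le1/2$ | At most $R$ |
| Strongly convex |Any $N$ constant schedules with $K\ge2$ | $NR$ |
| Strongly convex | All schedules over $N\ge2$ such configurations | Between $N^{R-1}$ and $N^R$ |

## 6 Conclusion and Future Work

With two or more local steps, matching tuned FedAvg costs as much as grid search in the worst case, even for strongly convex clients. A guarantee for a one-shot tuner must therefore use a weaker benchmark or additional structure. Two questions remain open. The first is whether Theorem 2(b) extends to online tuners that use far more than $d^{1/3}$ rounds. The second is whether Theorem 3(b) extends to generalized linear models.

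## A Proofs for Section 3

### Proof of Theorem 1

We use a small scale $\rho>0$, chosen at the end. Here "poly" denotes a quantity bounded by $(mHQK_{\max}R)^{O(1)}$, independently of $\rho$. Write the model as
$$x=(u,\ \rho y_1,\ \rho^2y_2,\ \rho^3y_3,\ \rho^4y_4),\qquad u\in\mathbb R^2,$$
and call $(u,y)$ its *normalized coordinates*.

**Step 1: the clock.** Set $\sigma_i=1$ for $i<m$ and $\sigma_m=1-m$, so that $\sum_i\sigma_i=0$. Define
$$g_i=\sigma_iQ\,(11Q,1),\qquad e_i=\sigma_iQ\,(1,0),\qquad n_i=\|e_i\|^2\ge1 .$$
For $1\le q\le Q$ and $k\ge1$, put
$$u_i(q,k)=\tfrac qQ\big(kg_i-(k-1)e_i\big)=\sigma_iq\,\big(k(11Q-1)+1,\ k\big).$$
This integer vector determines $qk$ and $q$, and hence $(q,k)$. It also satisfies
$$\langle e_i,u_i(q,k)\rangle\ge11n_i,\qquad \sum_i u_i(q,k)=0. \tag{4}$$

**Step 2: the tables.** Fix a client $i$, and set $U_{i,c}=0$ for $c\notin\mathcal C$. Let
$$\Phi_{q,k}(y)=y+mU_{i,(q/Q,k)}(y).$$
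Since the grid has $K\ge2$, the map $\Phi_{q,1}$ is the identity. Each $\Phi_{q,k}$ is a bijection of the integer lattice, and it can be inverted one block at a time. Therefore
$$D_{q,k}=\Phi_{q,k+1}\circ\Phi_{q,k}^{-1}-\mathrm{id}$$
is layered and bounded by $2mH$.

For an integer point $a=(u,y_1,\dots,y_{l-1})$, define $\tau_l(a)=(Q/q)D_{q,k}(y)_l$ if $u=u_i(q,k)$ with $1\le k<K_{\max}$. Otherwise set $\tau_l(a)=0$.

Let $\chi$ be a smooth radial bump that equals $1$ within radius $1/4$ and $0$ beyond radius $1/2$. Its first two derivatives are bounded independently of the dimension. Extend the tables by $\tilde\tau_l(v)=\sum_a\chi(v-a)\tau_l(a)$, where at most one term is nonzero. Define
$$\Psi_i(x)=-\sum_{l=1}^4\rho^{2l-1}\big\langle\tilde\tau_l(u,y_1,\dots,y_{l-1}),\ \chi(\rho y_l)\,\rho y_l\big\rangle .$$
As a function of $(u,y_1,\dots,y_{l-1},\rho y_l)$, the $l$-th inner product and its first two derivatives are $O(mHQ)$. These arguments are the image of $x$ under a linear map of norm at most $\rho^{-(l-1)}$. Hence, for an absolute constant $C_0$,
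$$|\Psi_i|,\ \|\nabla\Psi_i\|,\ \|\nabla^2\Psi_i\|\ \le\ \lambda:=C_0mHQ\rho .$$
In particular, $W_i=\Psi_i+\frac\lambda2\|x\|^2$ is convex and $2\lambda$-smooth.

**Step 3: the losses.** Choose a $C^2$ function $\theta$ with $\theta=0$ on $(-\infty,1]$, $\theta'=1$ on $[10,\infty)$ and $0\le\theta''\le1/8$. Set
$$M_i(x)=n_i\,\theta\!\left(\frac{\langle e_i,u\rangle+W_i(x)}{n_i}\right),$$
$$f_i(x)=-\langle g_i,u\rangle+M_i(x)+\rho^9b_i(y_4)+\tfrac12\rho^{10}\|x\|^2. \tag{5}$$
The function $M_i$ is nonnegative and convex, because $\theta$ is nonnegative, convex and nondecreasing. So $f_i$ is $\mu$-strongly convex with $\mu=\rho^{10}$.

For smoothness, pad $e_i$ with zeros. Wherever $\theta''\ne0$, the argument of $\theta$ is at most $10$, and so
$$\|e_i+\lambda x\|^2=n_i+2\lambda\big(\langle e_i,u\rangle+\tfrac\lambda2\|x\|^2\big)\le n_i+2\lambda(10n_i+\lambda).$$
For small $\lambda$, this gives $\|e_i+\nabla W_i\|^2\le2n_i$ at those points. Thus $\|\nabla^2M_i\|\le\frac14+2\lambda$ everywhere. The smoothness constant of $f_i$ is at most $\frac14+2\lambda+\rho H+\mu$, which is at most $1$ for small $\rho$.

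**Step 4: the dynamics.** Consider a round with configuration $(q/Q,K)$ and program state $y$. Define the *ideal* server state to be $(0,y)$. Define the ideal state of client $i$ after $k\ge1$ steps to be $(u_i(q,k),\Phi_{q,k}(y))$. By (4), the average of these states at $k=K$ is the next ideal server state under (3). All ideal states are integer vectors of norm at most poly.

Suppose the actual normalized state is within $1/8$ of the ideal one, and that $\rho$ is sufficiently small.

- At a server state, the argument of $\theta$ is at most $\frac18+\rho\cdot\mathrm{poly}<1$. So $M_i$ and its gradient vanish. The linear term moves $u$ by $(q/Q)g_i$, which is the ideal first step.
- After $1\le k<K$ steps, (4) shows that the argument exceeds $10$. So $\nabla M_i=e_i+\nabla\Psi_i+\lambda x$. The tables are locally constant here, and $\chi(\rho y_l)=1$ locally. The terms $-g_i+e_i+\nabla\Psi_i$ therefore move $u$ by $(q/Q)(g_i-e_i)$ and each $y_l$ by $(q/Q)\tau_l$, with $\tau_l$ evaluated at the ideal state. This is again the ideal step.

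In both cases, the remaining terms move the normalized state by at most
$$(\lambda+\mu)\|(u,y)\|+\rho\|\nabla b_i(y_4)\|\le\rho\cdot\mathrm{poly}.$$
These errors add, and averaging does not increase their maximum. By induction over at most $RK_{\max}$ steps, the total error stays below $\rho\cdot\mathrm{poly}\le1/8$.

**Step 5: the values.** The linear terms in (5) cancel on averaging, so
$$f(x)=\frac1m\sum_iM_i(x)+\rho^9b(y_4)+\tfrac12\rho^{10}\|x\|^2 .$$
This is at least $\rho^9b(y_4)$, with equality at $0$. Every $M_i$ vanishes at $x^s$, so Step 4 gives
$$|f(x^s)-\rho^9b(y^s_4)|\le\rho^{10}\cdot\mathrm{poly}.$$
A choice $\rho=\delta/\mathrm{poly}$ meets all the requirements.

Finally, $\|\nabla f_i(0)\|\le G:=13mQ^2$. Replace $f_i(x)$ by $f_i(Gx)/G^2$. This preserves smoothness and strong convexity, and it divides every iterate by $G$. The theorem follows with $\omega=\rho^9/G^2$ and $z(x)=y_4(Gx)$. ∎

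## B Proofs for Section 4

### Proof of Theorem 2(a)

A gradient step of size at most $1$ on a convex $1$-smooth function is nonexpansive. It moves the origin by at most $1$, so all exact iterates have norm at most $RK_{\max}$.

In round $r$, process all prefixes of length $r$. Round each transmitted vector to Euclidean accuracy $\zeta\le1/(2R)$. By nonexpansiveness, every final model is within $2R\zeta$ of its exact value. Gradients in this region have norm at most $RK_{\max}+2$.

In one further round, the clients report $f_i(x)-f_i(0)$ for each candidate to accuracy $\zeta$, and the server selects the best. With $\zeta=\epsilon/(10^4R^2K_{\max})$, the selected gain is at least $\Gamma-\epsilon/100$. The protocol sends $O(m(V+|\mathcal S|))$ vectors of $O(d\log(1/\epsilon))$ bits each. ∎

### Proof of Theorem 2(b) and (c)

Suppose a $0.01$-competitive tuner uses at most $\mathcal B=mVd/400$ bits. We use Lemmas 1–3, which are proved below.

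**Step 1: a convex problem that needs many rounds.** Let $J=T+2$ and $p=(mVd)^2$. Client 1 holds $\alpha:[p]\to[p]$, and client $m$ holds $\beta:[p]\to[p]$. Write $F_j=\alpha$ for odd $j$ and $F_j=\beta$ for even $j$. These maps define a path by $v_0=1$ and $v_j=F_j(v_{j-1})$.

Fix codewords $\xi(v)\in\{\pm1\}^{n_0}$, where $n_0=\lceil5J^2\ln p\rceil$, such that
$$|\langle\xi(v),\xi(v')\rangle|\le n_0/J\qquad(v\ne v').$$
They exist by Hoeffding's inequality and a union bound.

Let $z=(t,z_0,\dots,z_J)$ with $t\in\mathbb R$ and $z_j\in\mathbb R^{n_0}$. Put $r_0(z)=\|z_0-t\xi(v_0)\|$. For $j\ge1$, let $r_j(z)$ be the distance from $(t,z_{j-1},z_j)$ to the convex cone generated by
$$\big\{(1,\xi(v),\xi(F_j(v))):v\in[p]\big\}.$$
With $\nu=10^{-5}/J$, define
$$b(z)=(1-t)^2+\nu^{-2}\sum_{j=0}^Jr_j(z)^2. \tag{6}$$
Then $b(0)=1$, and $b$ vanishes at $z^*=(1,\xi(v_0),\dots,\xi(v_J))$.

Let $b_m$ be $m$ times the terms involving $\beta$. Let $b_1$ be $m$ times the remaining terms, and let the other $b_i$ be zero. A squared distance to a convex set is convex and $2$-smooth. So each $b_i$ is convex and $(md)^{O(1)}$-smooth, and $\|\nabla b_i(0)\|\le2m$.

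**Step 2: hiding places.** The registers are a counter $y_1\in\mathbb Z$, a history $y_2\in\mathbb Z^R$, a mailbox $y_3\in\mathbb Z^n$ and the output $y_4=z$. Choose $n$ so that the model has dimension $d$, and let $n_1=\lceil\log_2(100Vp^J)\rceil$. Assumption 2 gives
$$n\ge\max(d/2,\,400),\qquad n_1\le n/4 .$$

Identify $[p]^J$ with a subset of $\Sigma=\mathbb F_2^{n_1}$, and call its elements *valid*. A uniform word is valid with probability at most $1/(100V)$. For valid $w$, let $Z(w)=(1,\xi(v_0),\xi(w_1),\dots,\xi(w_J))$. Otherwise let $Z(w)=0$.

For each prefix $\pi\in\mathcal V$, every client $i<m$ holds a string $a_{i,\pi}\in\{0,1\}^n$. Client $m$ holds an affine map $h_\pi:\mathbb F_2^n\to\Sigma$. The word stored at $\pi$ is
$$w_\pi=h_\pi\Big(\bigoplus_{i<m}a_{i,\pi}\Big).$$
Set $a_{i,\pi}=0$ for $\pi\notin\mathcal V$.

**Step 3: the program.** Suppose $y_1=r<R$, the first $r$ entries of $y_2$ spell the prefix $\pi$, and the current configuration is $c$.

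- Client $m$ adds $1$ to $y_1$, and adds the index of $c$ to entry $r+1$ of $y_2$.
- Each client $i<m$ adds $a_{i,\pi c}-a_{i,\pi}$ to $y_3$.
- If $\pi\in\mathcal V$, client $m$ adds $Z(h_\pi(y_3\bmod2))$ to $y_4$.

A block of the update is zero if the registers it reads are not of this form. These maps are layered. After prefix $\pi$, the mailbox holds $\sum_{i<m}a_{i,\pi}$. Hence
$$y_4^s=\sum_{\pi\in\mathcal V,\ \pi\text{ a prefix of }s}Z(w_\pi). \tag{7}$$
Apply Theorem 1 with $\delta=0.001$ and $H=(mdN)^{O(1)}$. Since $R\le d$ and $N\le QK_{\max}$, a large $c_2$ ensures $\mu\ge\epsilon$ and $0.999\,\omega\ge\epsilon$. Every choice of the data thus gives an instance satisfying Assumption 1.

**Step 4: two distributions.** In the *null* distribution, $\alpha$, $\beta$, the strings and the affine maps are independent and uniform. In the *planted* distribution, first draw $\alpha$, $\beta$ and $\pi^*\in\mathcal V$ uniformly. Then draw the other data conditionally on $w_{\pi^*}=(v_1,\dots,v_J)$.

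With planted probability at least $0.99$, no other word is valid. On this event, (7) and Theorem 1 show that schedules extending $\pi^*$ gain at least $0.999\,\omega$, while all others gain at most $0.001\,\omega$. Note also that $f(0)=\omega$ and $f\ge0$.

So with planted probability at least $0.99\cdot\frac23=0.66$, this event occurs and the tuner succeeds. In that case:

- an online tuner has $b(z(\hat x))\le0.991$, so its output determines $v_J$ by Lemma 1;
- an offline tuner names a schedule that extends $\pi^*$.

**Step 5: the tuner cannot detect the planting.** Under the null distribution, some client $i<m$ exchanges at most $\mathcal B/(m-1)\le Vn/100$ bits with the server in expectation.

Condition on the coins, on $\alpha$ and $\beta$, and on the strings of the other clients. These have the same law under both distributions. The link to client $i$ is now a deterministic two-party protocol. One side holds $(a_{i,\pi})_\pi$. The other side, consisting of the server and all other clients, holds the maps
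$$h'_\pi(a)=h_\pi\Big(a\oplus\bigoplus_{j<m,\ j\ne i}a_{j,\pi}\Big).$$
Under the null distribution, these are independent uniform affine maps. The tuner's output is a function of these maps and the link's transcript.

Apply Lemma 3 and average over the conditioning. The planted law of $(\alpha,\beta,\pi^*,\text{output})$ is within total variation
$$0.04+8/n+2^{-n/8}\le0.07$$
of its null law, in which $\pi^*$ is drawn independently. The relevant conclusion of Step 4 therefore holds with null probability at least $0.59$.

**Step 6: contradiction.** For (c), a constant schedule chosen independently of $\pi^*$ extends it with probability $1/N\le1/2$. This argument did not use the number of rounds.

For (b), work under the null distribution and fix everything except $\alpha$ and $\beta$. Clients 1 and $m$ can both simulate the server and the other clients, provided they exchange their replies in each round. By Lemma 2, the output determines $v_J$ with probability at most
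$$\frac1p+J\sqrt{\frac{\mathcal B+J\log_2p}{p}}\le\frac1p+J\sqrt{\frac2{mVd}}<0.01,$$
where we used Assumption 2. Both cases contradict Step 5. ∎

**Lemma 1.** *If $b(z)\le0.991$, then $v_J$ is the unique maximizer of $\langle z_J,\xi(v)\rangle$ over $v\in[p]$.*

*Proof.* By (6), we have $t>0.004$ and $r_j\le\nu$ for all $j$. Let $E_j=t-\langle z_j,\xi(v_j)\rangle/n_0$, so that $E_0\le\nu$.

For $j\ge1$, write the nearest point of the $j$-th cone as $\sum_v\lambda_v(1,\xi(v),\xi(F_j(v)))$ with $\lambda_v\ge0$. Let $s_j=\sum_{v\ne v_{j-1}}\lambda_v$. The linear functionals $E_j$ have norm at most $2$, so the property of the code gives
$$(1-1/J)\,s_j\le E_{j-1}+2\nu,\qquad E_j\le(1+1/J)\,s_j+2\nu .$$
Thus $E_j\le\frac{J+1}{J-1}(E_{j-1}+4\nu)$. For $J\ge3$ we have $\big(\frac{J+1}{J-1}\big)^J\le8$, so induction gives $E_j\le8(4j+1)\nu$. In particular, $E_J\le35J\nu$ and $s_J\le48J\nu$.

It follows that $\langle z_J,\xi(v_J)\rangle/n_0\ge t-35J\nu$. For $v\ne v_J$,
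$$\langle z_J,\xi(v)\rangle/n_0\le(t+\nu)/J+s_J+\nu\le t/3+49J\nu .$$
The claim follows because $84J\nu<2t/3$. ∎

**Lemma 2.** *Alice and Bob hold independent uniform maps $\alpha$ and $\beta$. They run a deterministic protocol with at most $J-1$ rounds of simultaneous messages and at most $\mathcal B$ bits. Any function of the transcript equals $v_J$ with probability at most $1/p+J\sqrt{(\mathcal B+J\log_2p)/p}$.*

*Proof.* Pad the protocol to $J-1$ rounds. After round $j$, let the owner of $F_j$ also announce $v_j$. Let $\Pi_j$ be the augmented transcript up to that point. Conditional on any partial transcript, $\alpha$ and $\beta$ remain independent.

Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $v_{j+1}$ given $\Pi_j$. Then $\delta_0=0$.

Fix $j\ge1$. By symmetry, suppose $v_{j+1}=\alpha(v_j)$. Let $P$ consist of $\Pi_{j-1}$ and Alice's message in round $j$. Let $\tau_P(v)$ be the distance from uniform of $\alpha(v)$ given $P$.

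Bob's message in round $j$ and the pointer $v_j$ are functions of $\beta$ and $\Pi_{j-1}$. So $\alpha$ has the same law given $\Pi_j$ as given $P$, and $v_j$ has the same law given $P$ as given $\Pi_{j-1}$. Therefore
$$\delta_j=\mathbb E\,\tau_P(v_j)\le\delta_{j-1}+\frac1p\sum_v\mathbb E\,\tau_P(v)\le\delta_{j-1}+\sqrt{\frac1p\sum_vI(\alpha(v);P)},$$
by the inequalities of Pinsker and Jensen. The values $\alpha(v)$ are independent, so the sum of mutual informations is at most the entropy of $P$. This is at most $\mathcal B+J\log_2p$. Summing over $j$ bounds $\delta_{J-1}$, and the probability of guessing $v_J$ is at most $1/p+\delta_{J-1}$. ∎

**Lemma 3.** *Alice holds $a_1,\dots,a_V\in\mathbb F_2^n$, and Bob holds affine maps $h_1,\dots,h_V:\mathbb F_2^n\to\Sigma=\mathbb F_2^{n_1}$, where $n_1\le n/4$. All are independent and uniform. Let $\Pi$ be the transcript of a deterministic protocol of expected length $\ell$. Fix $w\in\Sigma$. Let $\Delta_j$ be the total variation distance between the law of $(\Pi,h_1,\dots,h_V)$ and its law conditional on $h_j(a_j)=w$. Then*
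$$\frac1V\sum_j\Delta_j\le\frac{4\ell}{Vn}+\frac8n+2^{-n/8}.$$

*Proof.* Fix $j$ and a transcript. Given the transcript, the two parties' inputs are independent. Let $\phi$ and $\psi$ be the conditional densities of $a_j$ and $h_j$ relative to the uniform laws. Obtain $\phi'$ and $\psi'$ by replacing values above $2^{n/4}$ by zero. Below, $\mathbb E_a$ and $\mathbb E_h$ are uniform averages.

Write $\mathrm{KL}(\phi)=\mathbb E_a[\phi\log_2\phi]$. Since $x\log_2x\ge-1$, Markov's inequality gives
$$1-\mathbb E_a\phi'\le\tfrac4n\big(\mathrm{KL}(\phi)+1\big), \tag{8}$$
and likewise for $\psi$.

Put $X(a,h)=|\Sigma|\,\mathbf 1[h(a)=w]-1$ and $Y(h)=\mathbb E_a[\phi'(a)X(a,h)]$. The values of a uniform affine map are uniform and pairwise independent. Hence
$$\mathbb E_hY^2\le2^{-n}|\Sigma|\,\mathbb E_a\phi'^2\le2^{-n/2}.$$
Since $\mathbb E_h\psi'^2\le2^{n/4}$, the Cauchy–Schwarz inequality gives $\mathbb E_h[\psi'|Y|]\le2^{-n/8}$.

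The likelihood ratio of the conditioned law to the unconditioned law is
$$\Lambda=\mathbb E_a\big[\phi(a)(1+X(a,h_j))\big]\ge\mathbb E_a\phi'+Y(h_j).$$
We have $\Delta_j=\mathbb E(1-\Lambda)_+$. Bound $(1-\Lambda)_+$ by $1$ where $\psi>2^{n/4}$, and by $1-\mathbb E_a\phi'+|Y|$ elsewhere. Using (8) and averaging over transcripts,
$$\Delta_j\le\tfrac4n\big(I(a_j;\Pi)+I(h_j;\Pi)+2\big)+2^{-n/8}.$$
All $2V$ inputs are independent, so these mutual informations sum to at most the entropy of $\Pi$. That entropy is at most $\ell$, because transcripts are self-delimiting. ∎

## C Proofs for Section 5

### Proof of Theorem 3

**(a)** Let $\Delta=f(0)-f(x')$. Let $\eta_r$ and $g_r$ be the learning rates and gradients of the run that produces $x'$. The descent lemma gives $\sum_r\eta_r\|g_r\|^2\le2\Delta$. By the Cauchy–Schwarz inequality, $\|x'\|^2\le2R\Delta$.

For the run with $\eta=1$, smoothness and convexity give
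$$f(x_{t+1})-f(x')\le\tfrac12\big(\|x_t-x'\|^2-\|x_{t+1}-x'\|^2\big).$$
Sum over $t$ and use that $f(x_t)$ is nonincreasing. This yields $f(x_T)-f(x')\le\|x'\|^2/(2T)\le R\Delta/T$.

**(b)** Write $\eta=e^s$ and $K=e^t$. Allow $s$ and $t$ to be complex, within distance $1/10$ of their real ranges. Then $|\eta|<0.56$, and $|\arg(1-\eta v)|<0.13$ for $v\in[0,1]$. For $a\in[0,1]$,
$$(1-\eta a)^K=\exp\Big(-\int_0^a\frac{K\eta}{1-\eta v}\,dv\Big).$$
The integrand has argument at most $0.33$ in absolute value, so its real part is positive. Each $A_i$ is symmetric, and hence $\|(I-\eta A_i)^K\|\le1$. A round therefore increases the norm of the model by at most $2D$. The $R$-round output is analytic in $(s,t)$ and bounded by $2RD$ on this region.

Split the real ranges into $O(\log Q\log K_{\max})$ rectangles with sides at most $1/10$. We use the following standard fact (Trefethen [2013], Theorems 8.2 and 15.2). If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $2$ around an interval, its degree-$k$ Chebyshev interpolant has error at most $4M2^{-k}$. Moreover, the interpolation operator has norm $O(\log k)$.

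The ellipses for our rectangles lie in the region above. Apply the fact in each variable to every unit linear functional of the output. The tensor-product interpolant then has error $O(RD\,2^{-k}\log k)$. This is at most $\delta D$ for some $k=O(\log(R/\delta))$, and each rectangle uses $(k+1)^2$ nodes. ∎
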